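# Byzantine Stable Matching Beyond the Corruption Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Constantinescu, Dufay, Ghinea and Wattenhofer determined how many byzantine agents synchronous stable matching can tolerate, in three network topologies, with and without signatures. Each of their impossibility proofs ends with two honest agents choosing the same byzantine partner. We study what is gained by allowing this.

For every number $k\ge2$ of agents per side, all corruption bounds, and all six settings, we determine exactly how many honest agents must be allowed to share a partner. With signatures, a deterministic protocol attains the optimum. Without them, it is attained using a common coin, with arbitrarily small positive error.

We also show that, without signatures, the original thresholds remain barriers even when sharing is unrestricted. Beyond them, no deterministic protocol exists, and every $r$-round protocol has error at least $1/(4r+5)$. With a common coin, this is tight up to a factor depending only on $k$. With private coins only, the error is at least $1/4$ against a full-information adversary. Finally, if one side has no internal channels and half of the other side may be corrupted, every deterministic protocol without signatures fails on $\Omega(k)$ disjoint honest pairs in some execution.

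## 1 Introduction

In the stable matching problem of Gale and Shapley [12], two sets of agents rank each other. The goal is to pair them so that no two agents would rather be together than with their assigned partners. When the agents are processes in a network, some of them may be faulty or malicious.

Constantinescu, Dufay, Ghinea and Wattenhofer [7] formalized this situation as *byzantine stable matching* (bSM). There are two sides $L$ and $R$ of $k$ parties each, of which up to $t_L$ and $t_R$, respectively, are byzantine. The honest parties must reach decisions that are symmetric and stable among themselves. They must also satisfy *non-competition*: no two of them may choose the same partner. The work of [7] gives tight conditions on $t_L$ and $t_R$ in fully-connected, one-sided and bipartite networks, with and without signatures.

These conditions can only be improved by relaxing the problem, and non-competition is the natural candidate. It is the property that breaks in every impossibility proof of [7], and each time only two honest parties collide. The proofs also apply to a simplified problem that becomes trivial without non-competition. They therefore leave open whether a little competition, or even unlimited competition, allows more corruptions to be tolerated. This leads to the following question:

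> *Which guarantees can stable matching still offer once the corruption thresholds are exceeded?*

**Our Contribution.** We say that a protocol has *competition* $c$ if no party is chosen by more than $c$ honest parties. Assume $k\ge2$, write $t_{\min}$ and $t_{\max}$ for the smaller and the larger of $t_L,t_R$, and let

$$
g(t)=\begin{cases}\left\lfloor \dfrac{k-t}{k-2t}\right\rfloor & \text{if } t<k/2,\\[2mm] \min\{t+1,k\} & \text{if } t\ge k/2.\end{cases}
$$

Define $c^*$ by the table below.

| Network | Without signatures | With signatures |
|---|---|---|
| Fully-connected | $g(t_{\min})$ if $t_{\min}<k/2$, otherwise $g(t_{\max})$ | $1$ |
| One-sided | $g(t_{\min})$ if $t_R<k/2$, otherwise $k$ | $1$ if $t_R<k$, otherwise $g(t_L)$ |
| Bipartite | $g(t_{\min})$ if $t_{\max}<k/2$, otherwise $k$ | $1$ if $t_{\max}<k$, otherwise $g(t_{\min})$ |

Our first result is that $c^*$ is the optimal competition (Theorems 1 and 5).

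- If $c^*\ge2$, every protocol for competition $c^*-1$ has error at least $1/(c^*+1)$, even with a common coin.
- With signatures, a deterministic protocol achieves competition $c^*$.
- Without signatures, a protocol with a common coin achieves competition $c^*$ with error $\varepsilon$ in $O(k^4/\varepsilon^2)$ rounds. Stability is the only property that may fail.

The six characterizations of [7] are the case $c^*=1$. In a fully-connected network without signatures, their threshold $k/3$ turns out to be the first of a sequence $k/3,\ 2k/5,\ 3k/7,\dots$, for competition $1,2,3,\dots$.

Our second result explains why the protocol without signatures needs a coin and a positive error. Suppose that $c^*\ge2$ in a setting without signatures, and drop non-competition *entirely*.

- No deterministic protocol exists. Every $r$-round protocol has error at least $1/(4r+5)$, even with a common coin and private channels. Error $O(k^2/r)$ is achievable with a common coin (Theorem 2).
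- With private coins only, every protocol with a bounded number of rounds has error at least $1/4$ against a full-information adversary (Theorem 3).
- If $L$ has no internal channels and $t_R\ge k/2$, every deterministic terminating protocol has an execution in which $\lfloor (k+2)/4\rfloor$ disjoint honest pairs break symmetry or stability (Theorem 4).

When $1<c^*<k$, our bounds on the number of rounds leave a gap between $1/\varepsilon$ and $1/\varepsilon^2$.

**Related work.** The closest work is [7]. We use its model and its simulations of missing channels. We are not aware of earlier results on bSM with relaxed non-competition.

The first branch of $g$ is a known quorum count. Bezerra and Kuznetsov [2] study how often an asset can be spent in an asynchronous system with $n$ processes, $f$ faults and quorums of size $q$, and obtain $\lfloor (n-f)/(q-f)\rfloor$. Our counting lemma and confirmation step follow the same idea. Limiting equivocation does not by itself give a stable matching, however. A party that discards a cheating partner may form a blocking pair with someone it has already rejected.

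For fault-free networks, Floréen, Kaski, Polishchuk and Suomela [11] observed that one swap in a preference list can change the stable matching arbitrarily far away. They also showed that truncating the Gale–Shapley algorithm gives an almost stable matching in bounded-degree graphs, and Ostrovsky and Rosenbaum [16] treated general degrees. Chang and Chatterjee [5] recently obtained a constant number of rounds by using shared randomness to select the output iteration. We borrow this device, and combine it with blacklists in the spirit of dispute control [1]. The $\Omega(1/\varepsilon)$ round lower bound recorded in [5] uses networks of large diameter, whereas ours have diameter at most two.

To create long distances, we use the covering method of Fischer, Lynch and Merritt [9]. Long rings appear in their treatment of Lamport's weak agreement problem [14], and in the attack of Cohen, Haitner, Omri and Rotem [6] on secure computation without broadcast. Such barriers do not always survive randomization: detectable broadcast can be achieved against any number of corruptions, with negligible error and no setup [10]. Theorem 2 shows that the barrier for stable matching does survive. Theorem 3 adapts a weighting argument that Brandt, Maus and Uitto [4] developed for the Lovász local lemma. Theorem 4 adapts the determinacy method of Marks [15], which was brought to local algorithms in [3].

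## 2 Preliminaries

**Networks.** The sides $L$ and $R$ have $k\ge2$ parties each. Parties communicate in synchronous rounds, and the receiver of a message knows its sender. In the *bipartite* network, the adjacent pairs are those in $L\times R$. The *one-sided* network adds all pairs inside $R$. In the *fully-connected* network, all pairs are adjacent.

**Faults.** The adversary corrupts at most $t_L$ parties in $L$ and at most $t_R$ in $R$, where $0\le t_L,t_R\le k$ are integers. Parties that are never corrupted are *honest*. Our lower bounds use static corruptions, while our protocols tolerate adaptive ones.

**Relaxing the problem.** Each party's input is a strict ranking of the whole opposite side. Its output is a party of that side or $\bot$, which it ranks last. A pair $(u,v)\in L\times R$ is *blocking* if each of the two strictly prefers the other to its own output. The pair is *violated* if it is blocking, or if exactly one of the two outputs the other.

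**Definition 1** ($c$-bSM). A protocol achieves $c$-bSM if it has the following properties.

- *(Termination)* All honest parties output.
- *(Symmetry)* If an honest $u$ outputs an honest $v$, then $v$ outputs $u$.
- *(Stability)* No pair of honest parties is blocking.
- *(Competition $c$)* No party is the output of more than $c$ honest parties.

Thus $1$-bSM is the problem of [7], and $k$-bSM is that problem with non-competition removed.

**Randomness.** A party may toss finitely many private coins at the start of each round. A *common coin* [17] additionally reveals a fresh random string to all parties, and to the adversary, at the start of each round. A protocol has *error* $\varepsilon$ if, for all inputs and adversaries, the required properties hold with probability at least $1-\varepsilon$. In an *$r$-round* protocol, the honest parties always output by the end of round $r$.

With *private channels*, the adversary observes only the common coin and the messages sent to corrupted parties. A *full-information* adversary is computationally unbounded, knows all inputs, and chooses its messages in each round after seeing all coins tossed so far.

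**Cryptographic assumptions.** In the *authenticated* setting, parties have unforgeable signatures and know each other's public keys. The *unauthenticated* setting has no setup, apart from the common coin where stated.

**Known tools.** We rely on the following results.

- **(K1)** [7, Theorems 2–7] If $c^*=1$, a deterministic protocol achieves $1$-bSM. This is a restatement of the conditions in [7], because $g(t)=1$ exactly when $t<k/3$.
- **(K2)** [7, Lemmas 6 and 8] Channels inside one side can be simulated by relaying through the other side, at two rounds per simulated round. It suffices that fewer than half of the relays are corrupted. With signatures, one honest relay suffices.
- **(K3)** [8] In a fully-connected authenticated network, broadcast is achievable deterministically, in a fixed number of rounds, against any number of corruptions. All honest parties obtain the same value, which is the sender's value if the sender is honest.
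- **(K4)** [12] A deterministic algorithm computes a stable perfect matching from any complete preference lists.

**A counting lemma.** Suppose that each honest party of a side $S$ holds at most one value. Call a value *supported in $S$* if it has an honest holder in $S$, and its honest holders in $S$ together with the corrupted parties of $S$ number at least $k-t_S$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *At most $g(t_S)$ values are supported in $S$. Moreover, $g$ is nondecreasing.*

## 3 Simplified Stable Matching

As in [7], our lower bounds on competition only involve first choices. In *simplified stable matching with competition $c$* ($c$-sSM), a party's input is a single favorite. Stability is replaced by the requirement that two honest mutual favorites output each other. A protocol for $c$-bSM yields one for $c$-sSM with the same error, by ranking the favorite first.

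Following [9], we will run protocols in systems that contain several copies of a party.

**Definition 2** (Systems and windows). A *system* is a set of nodes, each of which is a copy of a party and has an input. Some pairs of nodes are *linked*. Only copies of adjacent parties may be linked, and a node is linked to at most one copy of each party.

Every node runs its party's code. Nodes have independent private coins and the same common coin, and copies of a party share its signing key if there is one. A node exchanges no messages with a party if it is linked to no copy of that party.

A *window* is a set $W$ of copies of distinct parties, at least $k-t_L$ from $L$ and at least $k-t_R$ from $R$, in which two nodes are linked whenever their parties are adjacent.

Every window looks like the honest part of a legal execution. The proof is in Appendix A.2.

**Lemma 2.** *Let $W$ be a window. In the unauthenticated setting, there is a static adversary that corrupts exactly the parties with no copy in $W$, and under which the honest parties' views have the same joint distribution as the views of the nodes of $W$. This holds with private channels.*

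*The same is true in the authenticated setting if no link leaves $W$, or if every node outside $W$ is a copy of a corrupted party.*

We obtain all our bounds on competition from the following configuration.

**Lemma 3.** *Let $m\ge2$, and let $W_0,\dots,W_m$ be windows of one system to which Lemma 2 applies. Suppose that for $i=1,\dots,m$ there are distinct copies $v_i\in W_i$ of one party $v$, and distinct nodes $u_i\in W_0\cap W_i$ on the side opposite to $v$. Then every protocol for $(m-1)$-sSM has error at least $1/(m+1)$.*

*Proof.* Make $u_i$ and $v_i$ mutual favorites for every $i$. If the required properties hold in $W_i$, then $u_i$ outputs $v$. If this happens for all $i\ge1$, then $m$ nodes of $W_0$ output $v$. Hence the properties always fail in at least one of the $m+1$ windows. By Lemma 2, the probability of failure in each window is at most the error of the protocol. ∎

## 4 Competition in Unauthenticated Settings

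**Theorem 1.** *Consider any of the three unauthenticated networks.*

1. *A deterministic protocol achieves $c^*$-sSM in four rounds.*
2. *For every $0<\varepsilon<1$, a protocol with a common coin achieves $c^*$-bSM with error $\varepsilon$ in $O(k^4/\varepsilon^2)$ rounds, against an adaptive full-information adversary. Termination, symmetry and competition $c^*$ hold in every execution.*
3. *If $c^*\ge2$, every protocol for $(c^*-1)$-sSM or $(c^*-1)$-bSM has error at least $1/(c^*+1)$, even with a common coin and private channels.*

### 4.1 Sufficient Conditions

We begin with a subroutine, Confirm, that limits how many parties can be promised the same partner. Each party *claims* a party of the opposite side, or $\bot$. Each party $u$ then obtains a set $C_u$ of confirmed claimants.

**Lemma 4.** *There is a deterministic subroutine of at most four rounds with the following properties.*

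- *(a) For honest $u,v$ on opposite sides, $v\in C_u$ if and only if $v$ claims $u$.*
- *(b) Every party lies in $C_u$ for at most $c^*$ honest parties $u$.*

*Proof.* If $c^*=k$, each party simply notifies the party it claims.

Otherwise, the table shows that the network is fully-connected or can be made so by (K2). It also shows that $c^*$ equals its value for the fully-connected network. We use two rounds of that network.

First, each party sends its claim to everyone, and everyone records at most one claim per sender. Second, each party reports its records to everyone. Parties also send these messages to themselves. Party $u$ puts $v$ in $C_u$ if its own record for $v$ is $u$, and the same record is reported by at least $k-t_L$ parties of $L$ and at least $k-t_R$ parties of $R$.

If an honest $v$ claims $u$, all honest parties record and report this. If it does not, then $u$'s own record excludes $v$. This proves (a).

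For (b), fix $v$, and let each honest party hold its record for $v$. If $u$ is honest and $v\in C_u$, then the value $u$ is supported in $u$'s side, since $u$ itself holds it. By Lemma 1, there are at most $g(t_{\max})$ such parties $u$. If $t_{\min}<k/2$, the value $u$ is also supported in a side with bound $t_{\min}$, because any $k-t_{\min}$ reports from that side include an honest one. The bound then improves to $g(t_{\min})$. ∎

Our protocol runs deferred acceptance, passing every proposal and every acceptance through Confirm. An unconfirmed acceptance can be treated as a rejection. The difficult case is a byzantine proposer that is accepted, causes honest proposers to be rejected, and then leaves.

The abandoned party blacklists such a proposer. It cannot call for a restart, because byzantine parties could then do so forever. We therefore restart on a fixed schedule and keep the blacklists. At the very end, the common coin selects the moment that counts.

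> **Protocol $\Pi$.** Let $T$ be the smallest power of two with $T\ge 2k^2/\varepsilon$. Each $w\in R$ starts with a blacklist $D_w:=\emptyset$.
>
> For each *epoch* $e=1,\dots,T$, each $u\in L$ sets $J_u:=\emptyset$ and each $w\in R$ sets $h_w:=\bot$. The parties then perform the following *steps* $s=1,\dots,T$.
>
> 1. Each $u\in L$ lets $q_u$ be its best party in $R\setminus J_u$, or $\bot$ if there is none. Run Confirm, where each $u\in L$ claims $q_u$ and the parties of $R$ claim $\bot$. Each $w\in R$ obtains $C_w$.
> 2. Each $w\in R$ adds $h_w$ to $D_w$ if $h_w\ne\bot$ and $h_w\notin C_w$. It then sets $h_w$ to its best party in $C_w\setminus D_w$, or $\bot$ if there is none, and stores $\mathrm{out}_w(e,s):=h_w$.
> 3. Run Confirm, where each $w\in R$ claims $h_w$ and the parties of $L$ claim $\bot$. Each $u\in L$ obtains $C_u$.
> 4. If $q_u\in C_u$, then $u$ stores $\mathrm{out}_u(e,s):=q_u$. Otherwise it stores $\mathrm{out}_u(e,s):=\bot$ and, if $q_u\neq\bot$, adds $q_u$ to $J_u$.
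>
> After the last epoch, the common coin selects a uniformly random pair $(e,s)$. Every party $z$ outputs $\mathrm{out}_z(e,s)$.

**Lemma 5.** *For every $(e,s)$, the stored values satisfy symmetry and competition $c^*$. No honest party ever blacklists an honest party.*

*Proof.* Every stored value other than $\bot$ belongs to the set that its owner obtained from Confirm in that step. Lemma 4(b) therefore bounds the competition.

Let $u\in L$ and $w\in R$ be honest. By Lemma 4(a), $u$ stores $w$ exactly when $q_u=w$ and $h_w=u$. Moreover, $h_w=u$ implies $u\in C_w$, and hence $q_u=w$. So $u$ stores $w$ exactly when $w$ stores $u$.

In that case $J_u$ is unchanged. If the epoch has a further step, $u$ claims $w$ again and belongs to $C_w$. Thus $u$ is never added to $D_w$. ∎

Call an epoch *clean* if no honest party enlarges its blacklist during it. Call a step *quiet* if no honest $u$ enlarges $J_u$ during it.

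**Lemma 6.** *The values stored in a quiet step of a clean epoch satisfy stability.*

*Proof.* Let $u\in L$ and $w\in R$ be honest. During a clean epoch, the previous value of $h_w$, unless it is $\bot$, always lies in $C_w\setminus D_w$. So $h_w$ never gets worse for $w$.

In a quiet step, $u$ stores $q_u$. Suppose that $u$ prefers $w$ to $q_u$. Then $w\in J_u$, so in an earlier step of the epoch $u$ claimed $w$, and $w$ did not claim $u$. In that step $u\in C_w\setminus D_w$, by Lemmas 4(a) and 5. Hence $w$ chose someone it prefers to $u$. Since $h_w$ has not become worse, $(u,w)$ is not blocking. ∎

### 4.2 Necessary Conditions

We now build the systems required by Lemma 3. The first construction works in all three networks.

**Lemma 7.** *Let $S,S'$ be the two sides, and let $2\le m\le g(t_S)$. Assume that $m\le g(t_{S'})$ or $t_{S'}\ge k/2$. Then every unauthenticated protocol for $(m-1)$-sSM has error at least $1/(m+1)$.*

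*Proof.* We choose pairwise disjoint sets of parties $F,G_1,\dots,G_m$. On each side $X$, their sizes are as follows.

| Case | Size of $F\cap X$ | Size of each $G_i\cap X$ |
|---|---|---|
| $t_X<k/2$ | $t_X$ | $k-2t_X$ |
| $t_X\ge k/2$ and $X=S$ | $\max\{0,\,k-t_X-1\}$ | $1$ |
| $t_X\ge k/2$ and $X=S'$ | $t_X$ | $0$ |

In the first two rows, the sets fit into $X$ because $m\le g(t_X)$. In every row,
$$|F\cap X|\le t_X\qquad\text{and}\qquad |(F\cup G_i)\cap X|\ge k-t_X .$$
Each $G_i$ contains a party $u_i\in S$. Also, $F$ contains a party $v\in S'$, since either assumption on $S'$ implies $t_{S'}\ge1$.

Let $W_0$ consist of one copy of each party outside $F$, and regard the $G_i$ as subsets of $W_0$. Add $m$ disjoint copies $F_1,\dots,F_m$ of $F$, and put $W_i=F_i\cup G_i$. Inside each of $W_0,\dots,W_m$, link all copies of adjacent parties.

As the $G_i$ are disjoint, no node is linked to two copies of one party. The displayed inequalities show that $W_0,\dots,W_m$ are windows. Lemma 3 applies, with $v_i$ the copy of $v$ in $F_i$. ∎

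If $L$ has no internal channels, the adversary can also imitate *honest* members of $L$. This can drive the entire side to one partner.

**Lemma 8.** *In a one-sided or bipartite unauthenticated network with $t_R\ge k/2$, every protocol for $(k-1)$-sSM has error at least $1/(k+1)$.*

*Proof.* Choose $F\subseteq R$ of size $t_R$, and $v\in F$. Let $W_0$ consist of one copy of each party outside $F$, and let $u_1,\dots,u_k$ be its nodes from $L$. Let $W_i$ consist of $u_i$, fresh copies of the other $k-1$ parties of $L$, and a fresh copy of $F$. Inside each of these sets, link all copies of adjacent parties.

The only shared nodes are the $u_i$. Each is linked to copies of $R\setminus F$ in $W_0$, to copies of $F$ in $W_i$, and to nothing else. So this is a system. Since $t_R\ge k-t_R$, all of $W_0,\dots,W_k$ are windows, and Lemma 3 applies. ∎

**Putting it all together.**

*Proof of Theorem 1.* For part 1, each party claims its favorite in Confirm. It outputs the favorite if the favorite is a confirmed claimant, and $\bot$ otherwise. By Lemma 4(a), an honest party outputs another honest party exactly when the two are mutual favorites. Lemma 4(b) bounds the competition.

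For part 2, protocol $\Pi$ takes at most $8T^2+1$ rounds. Lemma 5 gives symmetry and competition $c^*$. For stability, fix the execution up to the moment before the final coin, and regard all parties that are uncorrupted at that moment as honest. Later corruptions only remove requirements.

There are at most $k$ honest blacklists, and each grows at most $k$ times. Hence at most $k^2$ epochs are not clean. Likewise, each epoch has at most $k^2$ steps that are not quiet. The coin is independent of the execution so far. By Lemma 6, stability fails with probability at most $2k^2/T\le\varepsilon$.

For part 3, the entries $g(t_{\min})$ of the table follow from Lemma 7 and the monotonicity of $g$. The entry $g(t_{\max})$ follows from Lemma 7 with $t_S=t_{\max}$ and $t_{S'}=t_{\min}\ge k/2$. The entries $k$ follow from Lemma 8, after exchanging the sides of the bipartite network if necessary. ∎

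## 5 Unauthenticated Settings Without Non-Competition

We now turn to $k$-bSM, which asks only for termination and the absence of violated honest pairs. In an unauthenticated network, $c^*\ge2$ holds exactly when at least one of the following conditions does. In the bipartite network, we allow the names of the sides to be exchanged.

- **(A)** $t_L\ge k/3$ and $t_R\ge k/3$.
- **(B)** There are no channels inside $L$, and $t_R\ge k/2$.

### 5.1 Protocols with a Common Coin

**Theorem 2.** *Consider an unauthenticated network satisfying (A) or (B).*

1. *Every $r$-round protocol for $k$-bSM has error at least $1/(4r+5)$, even with a common coin and private channels.*
2. *No deterministic protocol achieves $k$-bSM, even without a bound on its running time.*

*Conversely, in all three networks, for all $t_L,t_R$ and $0<\varepsilon<1$, a protocol with a common coin achieves $k$-bSM with error $\varepsilon$ in $O(k^2/\varepsilon)$ rounds, against an adaptive full-information adversary.*

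The adversary for part 1 only runs $O(kr)$ copies of the protocol's code. The bound therefore also applies to cryptographic protocols without setup.

The idea is to unwind a cycle of four parties into an infinite path. Fix distinct $a,b\in L$ and distinct $x,y\in R$. The path has nodes $p_j$ for $j\in\mathbb Z$. Node $p_j$ is a copy of $a,x,b,y$ when $j\equiv0,1,2,3\pmod 4$, respectively.

In the input assignment $I_\infty$, each $p_j$ ranks the party of $p_{j-1}$ first and the party of $p_{j+1}$ second. All remaining preferences, including those of nodes off the path, are fixed arbitrarily. For $N\ge1$, the assignment $I_N$ differs from $I_\infty$ only in that $p_{-N}$ swaps its first two choices. As in [11], this swap determines the matching along the rest of the path.

**Lemma 9.** *Under $I_N$, suppose that $p_{-N},\dots,p_0$ all output, and that none of the $N$ consecutive pairs among them is violated. Then $p_0$ outputs $y$ if and only if $N$ is odd.*

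*Proof.* Call a consecutive pair *matched* if its nodes output each other's parties. Since no pair is violated, in an unmatched pair neither node outputs the other's party. The pair $(p_{-N},p_{-N+1})$ consists of mutual favorites, so it is matched.

Let $-N\le j\le-2$. If $(p_j,p_{j+1})$ is matched, then $(p_{j+1},p_{j+2})$ is not, because $p_j$ and $p_{j+2}$ are copies of different parties. If neither pair is matched, then $p_{j+1}$ obtains neither of its first two choices and $p_{j+2}$ does not obtain its first choice. This would make $(p_{j+1},p_{j+2})$ blocking.

Matched and unmatched pairs therefore alternate. The last pair $(p_{-1},p_0)$ is matched exactly when $N$ is odd. ∎

**The layered system.** We place the path in a system with layers $\Lambda_i$, $i\in\mathbb Z$. Two nodes are linked if their parties are adjacent and they lie in the same layer or in consecutive layers.

*Under (A)*, partition the parties into $P_0,P_1,P_2$, each containing at most $\lceil k/3\rceil$ parties of either side, with $a\in P_0$, $x,b\in P_1$ and $y\in P_2$. Let $\Lambda_i$ be a copy of $P_{i\bmod3}$, and put $W_i=\Lambda_i\cup\Lambda_{i+1}$. The nodes $p_{4\ell},p_{4\ell+1},p_{4\ell+2},p_{4\ell+3}$ lie in layers $3\ell,\,3\ell+1,\,3\ell+1,\,3\ell+2$, respectively.

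*Under (B)*, partition $R$ into $R_0\ni x$ and $R_1\ni y$, each of size at most $\lceil k/2\rceil$. Let $\Lambda_i$ be a copy of $\{a\}$, $R_0$, $L\setminus\{a\}$, $R_1$ when $i\equiv0,1,2,3\pmod4$, respectively. Put $W_i=\Lambda_{2i}\cup\Lambda_{2i+1}\cup\Lambda_{2i+2}$. The node $p_j$ lies in layer $j$.

In both cases, any three consecutive layers are copies of disjoint sets, so this is a system. Each $W_i$ omits only a set that the adversary may corrupt. Under (B), its two outer layers need no links, as both come from $L$. Hence each $W_i$ is a window.

Every pair $(p_j,p_{j+1})$ lies in one of these windows. The node $p_0$ is in layer $0$. The layer index never decreases along the path, and it grows by at least one every two steps.

*Proof of Theorem 2.* For part 1, run an $r$-round protocol of error $\varepsilon$ in the layered system. The assignments $I_{2r+2}$ and $I_{2r+3}$ differ only in layers of index at most $-(r+1)$. Information moves at most one layer per round. So $p_0$ outputs $y$ with the same probability $\theta$ under both assignments.

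By Lemma 2, each consecutive pair is violated with probability at most $\varepsilon$. Lemma 9 and a union bound give
$$\theta\le(2r+2)\,\varepsilon\qquad\text{and}\qquad 1-\theta\le(2r+3)\,\varepsilon .$$
Adding the two inequalities proves part 1.

For part 2, suppose that a deterministic protocol is correct. By Lemma 2, under every assignment all nodes output and no consecutive pair is violated. Let $r$ be the round in which $p_0$ outputs under $I_\infty$. Then $p_0$ gives the same output under $I_{2r+2}$ and $I_{2r+3}$, contradicting Lemma 9.

The protocol for the converse is a single epoch of $\Pi$ without blacklists. Its analysis is in Appendix A.3. ∎

### 5.2 Protocols with Private Coins

With a common coin, the error tends to zero as the number of rounds grows, even against a full-information adversary. Private coins do not achieve this.

**Theorem 3.** *Consider an unauthenticated network satisfying (A) or (B), with no common coin. For every $r$, every $r$-round protocol for $k$-bSM has error at least $1/4$ against a static full-information adversary.*

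*Proof.* Suppose that the error is $\varepsilon<1/4$. We will fix all coin tosses in the layered system, by a local rule, so that no window contains a violated pair.

*The risk of a window.* The *history* of $W_i$ consists of its nodes' inputs, their tosses fixed so far, and the messages they received in completed rounds. Consider continuing from this history with random tosses, while an adversary chooses all messages entering $W_i$ after seeing each round's tosses. Let $\Phi_i$ be the supremum, over such adversaries, of the probability that $W_i$ ends with a violated pair. This quantity has four properties.

1. Initially $\Phi_i\le\varepsilon$, since the continuation is a legal execution.
2. When some further tosses of the current round are sampled, the expected new value of $\Phi_i$ equals the old value. Indeed, the adversary sees these tosses before its next move, and can choose its strategy separately for each outcome.
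3. Delivering a round's messages does not increase $\Phi_i$, since the messages entering $W_i$ are one of the adversary's options.
4. After round $r$, $\Phi_i$ is $1$ if $W_i$ contains a violated pair, and $0$ otherwise.

*Fixing the tosses.* Partition the nodes into blocks $K_i=W_i\setminus W_{i+1}$. Block $K_i$ meets only the windows $W_{i-1}$ and $W_i$. Give it two nonnegative weights $\alpha_i,\beta_i$, initially both $1$. We maintain, for all $i$,
$$\alpha_i+\beta_i\le2\qquad\text{and}\qquad \Phi_i\le\varepsilon\,\beta_i\,\alpha_{i+1}. \tag{1}$$

In each round, we first fix the tosses of the even blocks, then those of the odd blocks, and then deliver the messages. Every window meets exactly one even and one odd block, so simultaneous choices do not interfere.

Consider the turn of $K_i$. For each possible outcome $\omega$ of its tosses, let $\varphi(\omega)$ and $\psi(\omega)$ be the factors by which $\omega$ would multiply $\Phi_{i-1}$ and $\Phi_i$. A risk of zero stays zero, and in that case we define its factor to be $1$. By property 2, both factors have expectation $1$. Hence some outcome satisfies
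$$\alpha_i\varphi(\omega)+\beta_i\psi(\omega)\le\alpha_i+\beta_i .$$
Choose the lexicographically first such outcome. Multiply $\alpha_i$ by $\varphi(\omega)$ and $\beta_i$ by $\psi(\omega)$. This preserves (1), and by property 3 so does the delivery of messages.

*The contradiction.* After round $r$, (1) gives $\Phi_i\le4\varepsilon<1$ for all $i$. By property 4, no window contains a violated pair. This holds for every input assignment.

Each choice for $K_i$ depends only on its own weights and on the histories of $W_{i-1}$ and $W_i$. Each of the $3r$ stages therefore moves information by a bounded number of layers, and the output of $p_0$ depends only on inputs within $O(r)$ layers. For large $N$, this output is the same under $I_N$ and $I_{N+1}$, contradicting Lemma 9. ∎

### 5.3 Bipartite and One-Sided Networks

Theorem 2 forces a deterministic protocol to violate one pair. One might still hope for an almost stable matching, with $o(k)$ violated pairs. Under (B), this is impossible as well.

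**Theorem 4.** *Consider an unauthenticated network satisfying (B). Every deterministic protocol that guarantees termination has an execution with at least $\lfloor(k+2)/4\rfloor$ pairwise disjoint violated pairs of honest parties. In this execution, no party of $L$ is corrupted.*

If the protocol also guarantees symmetry, all these pairs are blocking.

Placing many paths in the layered system would not prove this, because the protocol could violate each path in a different window. We use games to force the violations into one execution.

Partition $R$ into $R_0$ and $R_1$, of sizes $\lceil k/2\rceil$ and $m=\lfloor k/2\rfloor$. Choose disjoint quadruples $Q_i=\{a_i,x_i,b_i,y_i\}$ for $i=1,\dots,m$, with $a_i,b_i\in L$, $x_i\in R_0$ and $y_i\in R_1$.

An execution has *type* $\sigma\in\{0,1\}$ if the corrupted set is $R_{1-\sigma}$ and it sends nothing to $R_\sigma$. Such an execution is determined by the honest inputs and the messages from $R_{1-\sigma}$ to $L$. In the game $\Gamma(i,\sigma)$, two players share these choices.

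- In round $0$, the *attacker* chooses the inputs of the three honest members of $Q_i$. The *defender* then chooses the other honest inputs.
- In each round $\tau\ge1$, the attacker chooses the messages from $R_{1-\sigma}$ to $a_i$ and $b_i$. The defender then chooses the messages from $R_{1-\sigma}$ to the rest of $L$.

Both players see all earlier moves. The attacker wins if some honest pair inside $Q_i$ is violated.

Every play is a legal execution, so by termination its winner is settled after finitely many moves. The Gale–Stewart theorem [13] states that a game of perfect information is determined if every win of one designated player is settled after finitely many moves. Hence one of the two players has a winning strategy.

**Lemma 10.** *For every $i$, the attacker has a winning strategy in $\Gamma(i,0)$ or in $\Gamma(i,1)$.*

*Proof.* Otherwise, the defender has winning strategies in both games. Form the path $(p_j)$ from $a_i,x_i,b_i,y_i$.

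For each odd $j$, let $\sigma_j$ be such that the party of $p_j$ lies in $R_{\sigma_j}$. Extend $\{p_{j-1},p_j,p_{j+1}\}$ by fresh nodes to a copy $Z_j$ of $L\cup R_{\sigma_j}$, and link all copies of adjacent parties inside it. We call $Z_j$ a *cell*. Consecutive cells have opposite types and share one path node. That node is linked to a copy of $R_0$ in one cell and to a copy of $R_1$ in the other.

Given inputs for the path, we run the protocol so that each cell $Z_j$ follows a play of $\Gamma(i,\sigma_j)$.

- The attacker's moves are the inputs of $p_{j-1},p_j,p_{j+1}$, and then the messages that $p_{j-1}$ and $p_{j+1}$ receive from the neighboring cells.
- The defender's winning strategy supplies the inputs of the fresh nodes, and then the messages from $R_{1-\sigma_j}$ to the fresh nodes of $L$.
- The copies of $R_{\sigma_j}$ receive nothing from $R_{1-\sigma_j}$.

This is well defined, because a node's messages in round $\tau$ are determined by its view after round $\tau-1$. The defender wins in every cell. Hence, for any inputs on the path, all path nodes output and no consecutive pair is violated.

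The play in $Z_j$ up to round $\tau$ depends only on the plays in $Z_{j-2},Z_j,Z_{j+2}$ up to round $\tau-1$. So the play in $Z_1$ up to round $r$ depends only on the inputs of $p_{-2r},\dots,p_{2r+2}$. Let $r$ be the round in which $p_0\in Z_1$ outputs when the path has inputs $I_\infty$. Then $p_0$ gives the same output under $I_{2r+1}$ and $I_{2r+2}$, contradicting Lemma 9. ∎

*Proof of Theorem 4.* By Lemma 10, there is a type $\sigma$ such that the attacker wins $\Gamma(i,\sigma)$ for at least $\lceil m/2\rceil=\lfloor(k+2)/4\rfloor$ indices $i$. We build one execution of type $\sigma$ by following all these winning strategies at once.

The strategies control the inputs and incoming messages of disjoint sets of parties. Since the attacker moves first in each round, each strategy needs only the history of earlier rounds. They can therefore be followed simultaneously. All remaining choices are made arbitrarily.

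For each selected $i$, the resulting execution is a play of $\Gamma(i,\sigma)$ in which the attacker follows its winning strategy. Thus every selected quadruple contains a violated honest pair. ∎

## 6 Competition in Authenticated Settings

With signatures, the obstacles of Section 5 disappear, and the optimal competition requires neither randomness nor error.

**Theorem 5.** *In each of the three authenticated networks, a deterministic protocol achieves $c^*$-bSM. If $c^*\ge2$, every protocol for $(c^*-1)$-sSM or $(c^*-1)$-bSM has error at least $1/(c^*+1)$, even with a common coin and private channels.*

By (K1), we only need to consider the case where $L$ has no internal channels and $t_R=k$. In this case $c^*=g(t_L)$.

**Sufficient conditions.** The parties first act as if each side had an honest member. The members of $L$ then check that enough of them computed the same matching.

> **Protocol $\Pi_{\mathrm{auth}}$.** Messages inside a side are signed and relayed as in (K2).
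>
> 1. Every party broadcasts its list using (K3). When the prescribed number of rounds has elapsed, each party $z$ replaces missing or invalid lists by a default list and computes a matching $M_z$ using (K4).
> 2. Each $w\in R$ outputs its partner in $M_w$, and continues to relay until the protocol ends.
> 3. Each $u\in L$ signs $(\textsf{final},M_u)$ and sends it to all of $L$.
> 4. Two rounds later, $u$ checks whether it holds signatures on $(\textsf{final},M_u)$ from at least $k-t_L$ parties of $L$, counting its own. If so, it outputs its partner in $M_u$. Otherwise it outputs $\bot$.

**Lemma 11.** *In a bipartite or one-sided authenticated network, $\Pi_{\mathrm{auth}}$ achieves $g(t_L)$-bSM for every $t_R$.*

*Proof.* Termination follows from the fixed schedule.

Suppose first that both sides contain an honest party. Then relaying and broadcast work correctly. All honest parties compute the same matching, which is stable for lists that include their true inputs. The at least $k-t_L$ honest parties of $L$ all sign it. So every honest party outputs its partner in this matching, and all properties hold with competition $1$.

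If some side has no honest party, symmetry and stability are vacuous. If $L$ has no honest party, then $t_L=k$, and the bound $g(t_L)=k$ is trivial.

It remains to consider the case where $R$ has no honest party. Let each honest $u\in L$ hold the value $M_u$. If $u$ outputs a partner, then $M_u$ is supported in $L$, since signatures cannot be forged. By Lemma 1, at most $g(t_L)$ distinct matchings lead to an output other than $\bot$. Each of them assigns a given $v\in R$ to one party, so at most $g(t_L)$ honest parties output $v$. ∎

**Necessary conditions.**

**Lemma 12.** *In a bipartite or one-sided authenticated network with $t_R=k$ and $m=g(t_L)\ge2$, every protocol for $(m-1)$-sSM has error at least $1/(m+1)$.*

*Proof.* Take the system from the proof of Lemma 7 with $S=L$ and $S'=R$. Here $R\subseteq F$. So $W_0$ consists of copies of parties of $L$, and has no internal links. Consequently, no link leaves $W_i$ for $i\ge1$. In addition, every node outside $W_0$ is a copy of a party in $F$. The authenticated case of Lemma 2 therefore applies to all the windows, and Lemma 3 gives the bound. ∎

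**Putting it all together.**

*Proof of Theorem 5.* The entries $1$ of the table follow from (K1). For the remaining entries, we may assume $t_R=k$, after exchanging the sides of the bipartite network if necessary. Then $c^*=g(t_L)$, and Lemmas 11 and 12 give the two claims. ∎

## 7 Conclusion

We determined the optimal competition for synchronous byzantine stable matching in the six settings of [7], allowing a common coin and a small error when there are no signatures. With signatures, non-competition is the only obstacle to tolerating more corruptions. Without them, symmetry and stability alone already force the same thresholds on deterministic protocols, and on protocols with polynomially many rounds and negligible error.

Three questions remain open. First, for fixed $k$ and $1<c^*<k$, does optimal competition without signatures need $\Theta(1/\varepsilon)$ rounds, $\Theta(1/\varepsilon^2)$ rounds, or something in between? Second, Theorem 3 needs a full-information adversary. Can private channels or cryptography without setup replace the common coin? Third, does the linear bound of Theorem 4 hold in fully-connected networks?

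## Appendix

### A.1 Preliminaries: Missing Proofs

*Proof of Lemma 1.* Write $t=t_S$, and let $f\le t$ be the number of corrupted parties in $S$. Each supported value has at least $d=\max\{1,k-t-f\}$ honest holders, and different values have disjoint sets of holders. Since $k-f\le t+d$, the number of supported values is at most
$$\frac{k-f}{d}\le1+\frac td .$$
If $t<k/2$, then $d\ge k-2t$, and the right-hand side is at most $(k-t)/(k-2t)$. In every case, the number of supported values is at most $t+1$ and at most $k$. This proves the first claim.

For $t<k/2$ we have $g(t)=1+\lfloor t/(k-2t)\rfloor$. This is nondecreasing in $t$ and at most $\min\{t+1,k\}$. Hence $g$ is nondecreasing on its whole domain. ∎

### A.2 Simplified Stable Matching: Missing Proofs

*Proof of Lemma 2.* Give the honest parties the inputs of their copies in $W$. Suppose that $z\in W$ is linked to $z'\notin W$. Then $z'$ is a copy of a corrupted party. Otherwise, $W$ would contain another copy of the same party, and $z$ would be linked to both copies.

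Every link leaving $W$ thus corresponds to a channel between an honest and a corrupted party, and different links correspond to different channels. The adversary runs the nodes outside $W$ internally, with fresh private coins and the actual common coin. It connects them to the honest parties over these channels and sends nothing else. By induction on the rounds, the honest views are distributed as in the system.

Each node has finitely many links, so any finite number of rounds requires simulating only finitely many nodes. In the layered system, $r$ rounds require $O(r)$ layers, and hence $O(kr)$ nodes.

In the authenticated setting, if no link leaves $W$, the adversary simply stays silent. If every node outside $W$ is a copy of a corrupted party, the adversary holds all signing keys needed for the simulation. ∎

### A.3 Unrestricted Competition: Missing Proofs

*Proof of the converse in Theorem 2.* Let $T$ be the smallest power of two with $T\ge k^2/\varepsilon$. Run one epoch of $\Pi$, with $T$ steps and two changes. Confirm is replaced by a direct notification of the claimed party, which satisfies Lemma 4(a). There are no blacklists, and $w$ updates $h_w$ to its best element of $C_w\cup\{h_w\}$. At the end, the common coin selects a uniformly random step. This takes $2T+1$ rounds and uses only channels in $L\times R$.

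Let $u\in L$ and $w\in R$ be honest. We show by induction that $h_w=u$ implies $q_u=w$ in each step. This is clear if $u\in C_w$. Otherwise $h_w=u$ already held in the previous step. In that step $u$ claimed $w$ and was accepted, so $q_u$ is unchanged. Symmetry now follows as in Lemma 5.

The value $h_w$ never gets worse, and $w$ rejects $u$ only in favor of someone it prefers. As in Lemma 6, the values stored in a quiet step satisfy stability. At most $k^2$ steps are not quiet, and they are determined before the coin is revealed. The error is therefore at most $k^2/T\le\varepsilon$. ∎
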